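# Sharing Reused Samples between the Gradient and the Fisher Matrix in Natural Policy Gradient: Error Floors and Cycling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural policy gradient methods can reuse past batches in both the gradient estimator and the Fisher information matrix. The convergence theory of Lin, Wang and Zhou for this method assumes that the two estimators are conditionally independent, although their algorithm as stated computes both from the same batches. We determine, up to absolute constants, what can be guaranteed without this assumption, for all reuse sizes, batch sizes, dampings $\epsilon\le1$ and dimensions $d\ge2$. There are two different error floors. The worst stationarity gap of a convergent run grows logarithmically in $1/\epsilon$, while that of an arbitrary run grows linearly. Where the two differ, the larger is attained by a finite Markov decision process on which the iterates circle forever despite vanishing step sizes. With equal reuse sizes and $\epsilon\le1/d$, order $d\log(1+1/(d\epsilon))$ stored samples make every interior limit nearly stationary, but order $\sqrt{d/\epsilon}$ are needed to exclude cycling far from stationarity.

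## 1 Introduction

Policy gradient methods improve a parameterized policy by following a sampled gradient of its return [4]. The natural policy gradient [2] and trust region policy optimization (TRPO) [3] multiply this gradient by the inverse of an estimated Fisher information matrix (FIM). When interaction with the environment is expensive, earlier samples can be reused through importance sampling [1, 5].

Lin, Wang and Zhou [1] study such a method, called RNPG. It uses the last $K_1$ batches for the gradient and the last $K_2$ batches for the FIM. They prove that the bias caused by reuse is asymptotically negligible, and they derive a central limit theorem. Their analysis takes $K_2=1$ and imposes their condition (A.1.7), under which the two estimators are conditionally independent. This holds if a second batch is drawn for the FIM. It generally fails for their Algorithm 1 as stated, where each batch enters both estimators. We ask how far their convergence result extends to that algorithm.

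Dependence between a preconditioner and a gradient is a known source of bias for Adam and related optimizers [9, 12, 13]. For linear least squares, Goldshlager, Hu and Lin [8] show that it leads to a weighted least-squares solution, with a bias that regularization controls. In [7] they prove convergence of single-batch natural gradient under squared volume sampling, which removes the bias. Xu, Wang and Liang [6] analyze natural actor-critic with a shared batch whose size grows with the target accuracy. The recent work [10] expands the $O(1/B)$ bias of the natural gradient direction for large batch size $B$, with remainders that depend on the dimension and the damping, and [11] studies the sample cost of one accurate step. A shared-batch direction is also a ridge estimator. The risk bounds of [14, 15] for such estimators need a leverage condition or lose polynomial factors when the damping is small. We are not aware of a result that determines the joint dependence on the dimension and the two reuse sizes, or that separates convergent runs from arbitrary runs.

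This paper makes three contributions.

1. We prove two upper bounds on the stationarity gap of RNPG with shared samples and arbitrary $K_1,K_2$. One covers arbitrary runs and the other covers convergent runs. Neither assumes a bound on leverage scores or on the smallest eigenvalue of the FIM.
2. We prove that both bounds are sharp up to absolute constants, simultaneously in all parameters.
3. We show that the difference between the bounds is caused by cycling. The algorithm can circle forever with a gap of order one at sample sizes for which every possible interior limit is nearly stationary.

Section 2 states the algorithm and summarizes the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses the reuse sizes, and Section 6 concludes. The lemmas are proved in the appendix.

## 2 Problem Formulation and Algorithm

### 2.1 Preliminaries: Markov Decision Process and Natural Policy Gradient

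Consider a Markov decision process (MDP) with reward $\mathcal R$, discount factor $\gamma\in(0,1)$ and policies $\pi_\theta$, $\theta\in\Theta\subseteq\mathbb R^d$. Let $\eta(\theta)$ be the expected discounted return, $A^{\pi_\theta}$ the advantage function, and $d^{\pi_\theta}$ the normalized discounted occupancy measure of the pair $\xi=(s,a)$. Put
$$x_\theta(\xi)=\nabla\log\pi_\theta(a|s),\qquad y_\theta(\xi)=\frac{A^{\pi_\theta}(s,a)}{1-\gamma}.$$
With $\xi\sim d^{\pi_\theta}$, the policy gradient [4] and the FIM are
$$g(\theta)=\nabla\eta(\theta)=\mathbb E[yx],\qquad F(\theta)=\mathbb E[xx^T].\tag{1}$$

Fix a damping $\epsilon\in(0,1]$. Write $F_\epsilon=F+\epsilon I$ and $\|v\|_M^2=v^TMv$. We measure non-stationarity by the *gap*
$$\Gamma(\theta)=\|g(\theta)\|^2_{F_\epsilon(\theta)^{-1}}=\max_v\,\{2g^Tv-v^TF_\epsilon v\}.$$
This is the squared length of the gradient in the damped Fisher metric. It is twice the improvement predicted by the quadratic model behind the natural gradient step.

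### 2.2 Natural Policy Gradient with Shared Historical Samples

At iteration $n$, RNPG draws a batch $\xi_n^1,\dots,\xi_n^B$ i.i.d. from $d^{\pi_{\theta_n}}$. With the likelihood ratio $\omega(\xi,\theta|\theta')=d^{\pi_\theta}(\xi)/d^{\pi_{\theta'}}(\xi)$, it computes
$$\widehat{\nabla\eta}_n=\frac1{K_1B}\sum_{j=n-K_1+1}^n\sum_{i=1}^B\omega(\xi_j^i,\theta_n|\theta_j)\,y_{\theta_n}(\xi_j^i)\,x_{\theta_n}(\xi_j^i),$$
$$\widehat F_n=\epsilon I+\frac1{K_2B}\sum_{j=n-K_2+1}^n\sum_{i=1}^B\omega(\xi_j^i,\theta_n|\theta_j)\,x_{\theta_n}(\xi_j^i)\,x_{\theta_n}(\xi_j^i)^T,$$
and updates
$$\theta_{n+1}=\operatorname{Proj}_\Theta(\theta_n+\alpha_nH_n),\qquad H_n=\widehat F_n^{-1}\widehat{\nabla\eta}_n.\tag{2}$$
In the first iterations the averages run over the batches available. This is Algorithm 1 of [1]. Throughout, we write
$$N=K_2B,\qquad \rho=\min\{1,K_2/K_1\},\qquad \kappa=\frac1{\epsilon N},\qquad d_\epsilon=\min\{d,1/\epsilon\}.$$
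Thus $\rho$ is the fraction of the gradient samples that also enter the FIM, and $d_\epsilon/N=\min\{d/N,\kappa\}$.

### 2.3 Bias of the Natural Gradient Estimator with Shared Samples

Let the *drift* $h(\theta)$ be the mean of $H_n$ when all parameters in the two windows are frozen at $\theta$. Take $N$ independent copies $(x_i,y_i)$ of $(x,y)$ and set
$$P=\Big(\epsilon I+\frac1N\sum_{i=1}^Nx_ix_i^T\Big)^{-1},\qquad \bar P=\mathbb EP,\qquad \hat g=\frac1N\sum_{i=1}^Ny_ix_i .$$
A gradient sample outside the FIM window contributes $\bar Pg$ to the drift. By exchangeability, one inside the window contributes $\mathbb E[P\hat g]$. Hence
$$h=(1-\rho)\bar Pg+\rho\,\mathbb E[P\hat g]=\bar P(g+\rho b),\qquad b=\bar P^{-1}\mathbb E[P(\hat g-g)].\tag{3}$$
The limit ODE of [1] has drift $\bar Pg$. The additional term $\rho\bar Pb$ does not shrink with the step size.

All our examples are *two-action instances* of the following form. There are finitely many states $s$. Each has a probability $p_s>0$, a label $y_s\in[-1,1]$, and a smooth function $\mu_s(\theta)$ with $|\mu_s|\le1/2$ and bounded first and second derivatives. The initial state and all later states are drawn independently from $p$. For $a\in\{-1,1\}$,
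$$\pi_\theta(a|s)=\tfrac12\big(1+a\mu_s(\theta)\big),\qquad \mathcal R(s,a)=\tfrac12(1-\gamma)y_sa .$$
Direct calculation gives
$$x=\frac{a\nabla\mu_s}{1+a\mu_s},\qquad y=\frac{y_s(a-\mu_s)}2,\qquad \eta=\frac12\sum_sp_sy_s\mu_s.\tag{4}$$
Here the occupancy ratio equals the policy ratio, so the examples also cover the practical variant in [1, Section 3.3].

**Example 1.** Let $K_1\le K_2$, $\epsilon<4^{-N-3}$, $\delta=3\sqrt\epsilon$ and $\Theta=[-1,1]$. Take two equally likely states with labels $1$ and $-1$, and with $\mu_1=\theta/2$ and $\mu_2=\delta\theta/2$. The return $(1-\delta)\theta/8$ is strictly increasing. For any step sizes satisfying (A.1) below and any initial point, RNPG converges with probability one (w.p.1) to the worst policy, $\theta=-1$. Appendix B gives the calculation.

### 2.4 Summary of Main Theoretical Results

Define
$$\Delta_{\rm conv}=\rho^2\min\Big\{1,\ \frac{d_\epsilon}N\log(1+\kappa)\Big\},\qquad \Delta_{\rm all}=\rho^2\min\Big\{1,\ \frac{d_\epsilon}N\,\kappa\Big\}.$$
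Normalize $\|x\|\le1$ and $|y|\le1$, and consider runs on which the projection is eventually inactive. For $d\ge2$ we prove the following, with absolute implied constants.

1. The worst-case gap at an interior limit of RNPG is of order $\Delta_{\rm conv}$.
2. The worst-case long-run average gap is of order $\Delta_{\rm all}$.

The two orders agree if $\kappa=O(1)$ or $N=O(d)$. Otherwise their ratio can be arbitrarily large.

## 3 Convergence Analysis

### 3.1 Regularity Conditions

**Assumption 1.**

- (A.1) The step sizes are deterministic and positive, $\sum_n\alpha_n=\infty$, and $\sigma^2:=\sum_n\alpha_n^2<\infty$.
- (A.2) The rewards are bounded, (1) holds, $\|x_\theta(\xi)\|\le1$ and $|y_\theta(\xi)|\le1$.
- (A.3) There is a constant $C_0$ such that, for all $\xi,\theta,\theta'$,
$$\|x_\theta(\xi)-x_{\theta'}(\xi)\|+|y_\theta(\xi)-y_{\theta'}(\xi)|+|\omega(\xi,\theta|\theta')-1|\le C_0\min\{1,\|\theta-\theta'\|\}.$$
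- (A.4) The set $\Theta$ is closed and convex, possibly $\mathbb R^d$.

The unit bounds in (A.2) are a normalization. For bounds $X$ on $\|x\|$ and $Y$ on $|y|$, replace $\epsilon$ by $\epsilon/X^2$ and multiply the floors by $Y^2$. Condition (A.3) holds, for example, for a finite MDP with a smooth policy, positive occupancies and compact $\Theta$. The constant $C_0$ does not enter the floors.

### 3.2 Upper Bounds on the Stationarity Gap

**Theorem 1.** *Under Assumption 1, the following statements hold w.p.1.*

*(a) If the projection in (2) acts only finitely often, then*
$$\limsup_{k\to\infty}\frac{\sum_{n<k}\alpha_n\Gamma(\theta_n)}{\sum_{n<k}\alpha_n}\le8\,\Delta_{\rm all}.$$

*(b) If $\theta_n$ converges to an interior point $\bar\theta$ of $\Theta$, then $\Gamma(\bar\theta)\le500\,\Delta_{\rm conv}$.*

The restriction on the projection is vacuous for $\Theta=\mathbb R^d$. Some such restriction is needed, since the gradient need not vanish at a constrained maximum.

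The proof first reduces the iteration to its drift. Progress in the return is then governed by the size of $b$ in the $\bar P$-norm. At a zero of the drift the factor $\bar P$ in (3) cancels, so only the weaker $F_\epsilon^{-1}$-norm matters. These two norms produce the two floors.

The reduction is a standard averaging argument (cf. [19]).

**Lemma 1.** *The functions $g$, $F$ and $h$ are bounded and Lipschitz, and $H_n$ is uniformly bounded. For every bounded Lipschitz field $\Psi$, the sums*
$$T_k=\sum_{n<k}\alpha_n\Psi(\theta_n)^T\big(H_n-h(\theta_n)\big)$$
*converge w.p.1. Moreover, $\mathbb E\sup_k|T_k|\le C(\sigma+\sigma^2)$, where $C$ does not depend on $\theta_0$ or on the step sizes.*

The next three lemmas hold for any law of $(x,y)$ with $\|x\|\le1$ and $|y|\le1$.

**Lemma 2.**

*(i) $\bar P\succeq F_\epsilon^{-1}$.*

*(ii) For bounded scalar random variables $z,z_i$, we have $\|\mathbb E[zx]\|^2_{F_\epsilon^{-1}}\le\mathbb Ez^2$ and $\|\frac1N\sum_iz_ix_i\|_P^2\le\frac1N\sum_iz_i^2$. In particular, $\Gamma\le1$ and $\|\hat g\|_P\le1$.*

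*(iii) For every bounded random vector $Z$, $\|\bar P^{-1}\mathbb E[PZ]\|^2_{\bar P}\le\mathbb E\|Z\|_P^2$.*

**Lemma 3.** *$\|b\|_{\bar P}^2\le8\kappa d_\epsilon/N$.*

**Lemma 4.** *If $\kappa\ge1$, then $\|b\|^2_{F_\epsilon^{-1}}\le72(4+\log\kappa)\,d/N$.*

**Proof of Theorem 1.** (a) Once the projection is inactive,
$$\eta(\theta_{n+1})-\eta(\theta_n)=\alpha_ng(\theta_n)^TH_n+O(\alpha_n^2).$$
Since $\eta$ is bounded, Lemma 1 with $\Psi=g$ shows that the partial sums of $\sum_n\alpha_ng(\theta_n)^Th(\theta_n)$ are bounded. Thus the weighted average of $g^Th$ tends to zero. By (3) and Lemmas 2 and 3,
$$g^Th\ge\tfrac12\|g\|_{\bar P}^2-\tfrac12\rho^2\|b\|^2_{\bar P}\ge\tfrac12\Gamma-4\rho^2\kappa d_\epsilon/N .$$
So the limit superior is at most $8\rho^2\kappa d_\epsilon/N$.

It is also at most $4\rho^2$. For $\rho>1/2$ this follows from $\Gamma\le1$. For $\rho\le1/2$, the bound $\|\hat g\|_P\le1$ gives $|g^T\mathbb E[P\hat g]|\le\|g\|_{\bar P}$, and hence
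$$g^Th\ge\tfrac12\|g\|^2_{\bar P}-\rho\|g\|_{\bar P}\ge\tfrac14\Gamma-\rho^2 .$$

(b) The projection is eventually inactive because $\alpha_nH_n\to0$. Part (a) gives $\Gamma(\bar\theta)\le8\Delta_{\rm all}$. This suffices if $\kappa\le1$, since then $\kappa\log2\le\log(1+\kappa)$. It also suffices if $\kappa>1$ and $d>1/\epsilon$, since then $\Delta_{\rm conv}\ge\rho^2\log2$.

In the remaining case, $\kappa>1$ and $d_\epsilon=d$. The series $\sum_n\alpha_nH_n$ converges. By Lemma 1 with constant fields, so does $\sum_n\alpha_nh(\theta_n)$. Therefore $h(\bar\theta)=0$, and (3) gives $g=-\rho b$ at $\bar\theta$. Lemma 4 yields
$$\Gamma(\bar\theta)\le72\rho^2(4+\log\kappa)\frac dN\le500\rho^2\frac dN\log(1+\kappa).$$
Together with $\Gamma(\bar\theta)\le4\rho^2$, this proves the claim. ∎

## 4 Characterization of the Worst Case

We say that a property of the trajectory *holds stably* on an instance if there are a nonempty open set $U_0$ and a ball such that the following is true. For every closed convex $\Theta$ containing the ball, the probability that the property holds and the projection never acts tends to one as $\sigma\to0$. The convergence is uniform over $\theta_0\in U_0$ and over step sizes satisfying (A.1).

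**Theorem 2.** *There are absolute constants $c,C_1>0$ such that the following holds for all $d\ge2$, $B,K_1,K_2\ge1$, $\epsilon\in(0,1]$ and $\gamma\in(0,1)$. For each of (a) and (b) there is a two-action instance, satisfying (A.2) and (A.3) on $\mathbb R^d$, on which that statement holds stably.*

*(a) The iterates converge to an interior point $\bar\theta$ with*
$$\Gamma(\bar\theta)\ge c\,\Delta_{\rm conv}\qquad\text{and}\qquad\sup_\Theta\eta-\eta(\bar\theta)\ge c\,\Delta_{\rm conv}.$$

*(b) The iterates satisfy $\liminf_n\Gamma(\theta_n)\ge c\,\Delta_{\rm all}$. If $\kappa>C_1$ and $N>C_1d$, their first two coordinates stay in an annulus and wind around its center infinitely often.*

For compact $\Theta$, these instances satisfy conditions (A.1.1)–(A.1.6) of [1]. They do not contradict the theorems of [1]. They show that (A.1.7) cannot be dropped for any choice of batch and reuse sizes.

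We first construct laws of $(x,y)$ in one or two dimensions. We then turn many copies of such a law into an MDP.

**Definition 1 (Design).** A *design* consists of finitely many triples $(p_s,\phi_s,y_s)$ and a number $\lambda>0$. We require $\|\phi_s\|\le1$, $|y_s|\le1$, $p_s>0$ and *mass* $\bar p=\sum_sp_s\le1$. The pair $(x,y)$ equals $(\phi_s,y_s)$ with probability $p_s$ and equals $(0,0)$ otherwise. The gradient $g$, drift $h$ and gap $\Gamma$ of the design are computed from this law, with the given $N$ and $\rho$ and with damping $\lambda/N$.

Multiplying the features $\phi_s$ by $t>0$ and $\lambda$ by $t^2$ multiplies $g$ by $t$, divides $h$ by $t$, and preserves $\Gamma$. In particular, $\lambda$ can always be decreased by rescaling. Below, $\gtrsim$ hides absolute constants.

The first two designs have zero drift and nonzero gradient.

**Lemma 5.** *For $1\le\lambda\le4N$ there is a design in $\mathbb R$ with this $\lambda$, mass $\lambda/(8N)$, $h=0$ and $\Gamma\gtrsim\rho^2/(\lambda N)$.*

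**Lemma 6.** *There is an absolute constant $L_0\ge3$ such that, for $L_0\le L\le N/18$, there is a design in $\mathbb R$ or $\mathbb R^2$ with $\lambda\ge e^{-46L}/2$, mass at most $9L/N$, $h=0$ and $\Gamma\gtrsim\rho^2L/N$.*

The third design only requires the drift to be orthogonal to the gradient. This allows an exponentially larger $\lambda$ for the same gap.

**Lemma 7.** *For $18\le R\le N/6$ there is a design in $\mathbb R^2$ with $\lambda=1/R$, mass at most $3R/N$, $h\ne0$, $g^Th=0$ and $\Gamma\gtrsim\rho^2R/N$.*

In the next two lemmas, the design has $\lambda\ge4/\kappa$, mass $\bar p$ and gap $\Gamma_0>0$. The integer $k\ge1$ satisfies $k\bar p\le1/2$, and $k$ times the dimension of the design is at most $d$. The resulting instances satisfy (A.2) and (A.3) on $\mathbb R^d$.

**Lemma 8.** *If $h=0$, there is a two-action instance on which $\theta_n\to0$ holds stably, with $\Gamma(0)=k\Gamma_0/4$ and $\sup_\Theta\eta-\eta(0)\ge k\Gamma_0/8$.*

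**Lemma 9.** *If the design is in $\mathbb R^2$, $h\ne0$ and $g^Th=0$, there is a two-action instance on which the following holds stably. We have $\Gamma(\theta_n)\ge k\Gamma_0/8$ for all $n$, and each of the first $k$ pairs of coordinates stays in an annulus and winds around its center infinitely often.*

Lemma 9 reproduces the design approximately at every point of a circle, with the gradient radial and the drift tangential. The construction resembles a ratchet [21]. In each state, the mean action is a sawtooth function of the angle, and different states have different phases. The steep and gentle slopes cancel in the true gradient. They do not cancel in the drift, because a sample with a large score also enlarges the FIM that is applied to it.

**Proof of Theorem 2.** Let $C_1=\max\{e^{47L_0},72\}$. Note that $\Delta_{\rm conv}\le\Delta_{\rm all}$.

*Case 1: $\kappa\le C_1$ or $N\le C_1d$.* Apply Lemmas 5 and 8 with
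$$\lambda=4\max\{1,1/\kappa\},\qquad k=\min\{d,\lfloor4N/\lambda\rfloor\}.$$
Since $4N/\lambda=\min\{N,1/\epsilon\}\ge1$, we have $k\ge\frac12\min\{d_\epsilon,N\}$. Thus
$$k\Gamma_0\gtrsim\rho^2\min\{1,\kappa\}\min\{1,d_\epsilon/N\}.$$
For $\kappa\le1$, the right side equals $\Delta_{\rm all}$. For $\kappa>1$, it equals $\rho^2\min\{1,d/N\}$, which is at least $\Delta_{\rm all}/C_1$ in this case. Both (a) and (b) follow.

*Case 2: $\kappa>C_1$ and $N>C_1d$.* Take $k=\lfloor d/2\rfloor$. For (a), put
$$L=\min\{(\log\kappa)/47,\ N/(9d)\}.$$
Then $L_0\le L\le N/18$, $9kL/N\le1/2$ and $e^{-46L}/2\ge4e^{-47L}\ge4/\kappa$. Lemmas 6 and 8 apply, with
$$k\Gamma_0\gtrsim\rho^2\min\{1,(d/N)\log\kappa\}\gtrsim\Delta_{\rm conv}.$$
For (b), put $R=\min\{\kappa/4,N/(3d)\}$. Then $18\le R\le N/6$, $3kR/N\le1/2$ and $1/R\ge4/\kappa$. Lemmas 7 and 9 apply, with
$$k\Gamma_0\gtrsim\rho^2\min\{1,\kappa d/N\}\ge\Delta_{\rm all}.\qquad∎$$

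## 5 Choice of the Reuse Sizes

### 5.1 Equal Reuse Sizes

If $K_1\le K_2$, then $\rho=1$, and the drift (3) does not depend on $K_1$. Theorems 1 and 2 give the following separation.

**Corollary 1.** *Let $d\ge2$, $K_1\le K_2$ and $C_1d<N\le\sqrt{d/\epsilon}$. On every instance satisfying Assumption 1, w.p.1 any interior limit has gap at most $500(d/N)\log(1+\kappa)$. On some instance, it holds stably that the iterates circle forever with $\liminf_n\Gamma(\theta_n)\ge c$.*

Indeed, the hypotheses imply $d_\epsilon=d$, $\kappa\ge N/d>C_1$ and $\Delta_{\rm all}=1$. For example, take $d=2$ and $\epsilon=N^{-2}$. Limits have gap $O(N^{-1}\log N)$, while cycling runs can stay within a constant factor of the largest possible gap.

More generally, let $\epsilon\le1/d$. Making $\Delta_{\rm conv}$ smaller than a fixed small constant takes $N$ of order $d\log(1+1/(d\epsilon))$. Doing the same for $\Delta_{\rm all}$ takes $N$ of order $\sqrt{d/\epsilon}$.

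### 5.2 A Smaller Reuse Size for the FIM

If $K_2\le K_1$, then
$$\Delta_{\rm all}=\frac1{K_1^2}\min\Big\{K_2^2,\ \frac{d_\epsilon}{\epsilon B^2}\Big\}.$$
In this range, more FIM reuse never lowers $\Delta_{\rm all}$ and can raise it quadratically. With $K_2=1$, the floor is $O(K_1^{-2})$ regardless of dimension, damping and batch size. A small $K_2$ with a large $K_1$ is suggested in [1] to save computation, and TRPO subsamples its FIM for the same reason [3]. Our bounds show that, for RNPG, this choice also limits the worst-case bias.

The floors can be removed without new samples by estimating the FIM from the $K_2$ batches that precede the gradient window. This is the temporal shift that [13] proposes for Adam. The proof of Lemma 1 applies with a window of $K_1+K_2$ batches, and (3) holds with $\rho=0$. The average gap in Theorem 1(a) then tends to zero.

## 6 Conclusion

We determined the order of the worst-case stationarity gap of RNPG when the gradient and the FIM share samples. Convergent runs pay a logarithmic price for small damping, while arbitrary runs pay a linear price because they can cycle. The lower bounds are worst-case statements, and their constants have not been optimized. The smoothness constants of the instances, and the step sizes needed for trapping, depend on the parameters. We do not claim sharpness for $d=1$.

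## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

In this proof, $C$ may depend on everything except $\theta_0$, $n$ and the step sizes. The weights are at most $1+C_0$ and $\widehat F_n\succeq\epsilon I$, so $\|H_n\|\le(1+C_0)/\epsilon$. Condition (A.3) also gives
$$\|d^{\pi_\theta}-d^{\pi_{\theta'}}\|_1=\mathbb E_{\theta'}|\omega(\xi,\theta|\theta')-1|\le C_0\|\theta-\theta'\|.$$
Let $H_n(\theta)$ be the direction computed from the same samples as $H_n$, with unit weights and with $x,y$ evaluated at $\theta$. It is bounded and Lipschitz in $\theta$, uniformly in the samples. The same is true of $yx$ and $xx^T$. With the last display, this shows that $h$, $g$ and $F$ are bounded and Lipschitz.

Let $K=\max\{K_1,K_2\}$, and let $\mathcal F_n$ be generated by the batches $0,\dots,n-1$. For $n\ge K-1$, put $l=n-K+1$ and $\beta_n=\sum_{j=l}^n\alpha_j$. Then $\|\theta_j-\theta_l\|\le C\beta_n$ for $l\le j\le n$, and so $\|H_n-H_n(\theta_l)\|\le C\beta_n$.

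Couple the batches $l,\dots,n$, one at a time, with independent batches from $d^{\pi_{\theta_l}}$. Given $\mathcal F_l$, the coupling fails with probability at most $C\beta_n$. Therefore the bounded variables $Z_n=\Psi(\theta_n)^T(H_n-h(\theta_n))$ satisfy
$$|\mathbb E[Z_n|\mathcal F_{n-K+1}]|\le C\beta_n,\qquad\text{where}\quad\sum_n\alpha_n\beta_n\le K\sigma^2 .$$
Each $Z_n$ is $\mathcal F_{n+1}$-measurable. Along each residue class of $n$ modulo $K$, the terms $\alpha_n(Z_n-\mathbb E[Z_n|\mathcal F_{n-K+1}])$ are thus martingale differences with total variance at most $C\sigma^2$. The first $K-1$ terms of $T_k$ contribute at most $C\sigma$. Martingale convergence and Doob's inequality finish the proof. ∎

### A.2 Proof of Lemma 2

Part (i) is Jensen's inequality for the matrix inverse. For (ii), Cauchy–Schwarz gives $(v^T\mathbb E[zx])^2\le\mathbb Ez^2\cdot v^TF_\epsilon v$ for all $v$. The same argument applies to the empirical measure. For (iii), put $v=\bar P^{-1}\mathbb E[PZ]$. Then
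$$\|v\|_{\bar P}^2=\mathbb E[v^TPZ]\le\|v\|_{\bar P}\,(\mathbb E\|Z\|_P^2)^{1/2}.\qquad∎$$

### A.3 Proof of Lemma 3

We use leave-one-out identities, as in [15]. Let $P_j=(\epsilon I+\frac1N\sum_{i\le j}x_ix_i^T)^{-1}$. For $0\le j<N$, put
$$q_j=\tfrac1Nx_{j+1}^TP_jx_{j+1}\in[0,\kappa],\qquad \ell_j=\tfrac1Nx_{j+1}^TP_{j+1}x_{j+1}=\frac{q_j}{1+q_j}.$$
The last equality is the Sherman–Morrison formula. Since $\frac1N\sum_{i\le j+1}x_i^TP_{j+1}x_i\le d$, exchangeability gives
$$\mathbb E\ell_j\le\frac d{j+1},\qquad \mathbb Eq_j\le\min\Big\{\kappa,\frac{(1+\kappa)d}{j+1}\Big\}.\tag{5}$$

Put $\zeta_i=y_ix_i-g$. These vectors are centered, with covariance at most $F$. Let $m=\lfloor N/2\rfloor$ and write $\hat g-g=S_1+S_2$, where $S_1=\frac1N\sum_{i\le m}\zeta_i$. We have $P\preceq P_m$, and $P_m$ is independent of $S_2$. Hence
$$\mathbb E\|S_2\|_P^2\le\frac{N-m}{N^2}\,\mathbb E\operatorname{tr}(FP_m)=\frac{N-m}N\,\mathbb Eq_m .$$
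Using the matrix built from samples $m+1,\dots,2m$, we similarly get $\mathbb E\|S_1\|_P^2\le\frac mN\mathbb Eq_m$. Thus
$$\mathbb E\|\hat g-g\|_P^2\le2\,\mathbb Eq_m.\tag{6}$$
If $\kappa\ge1$, then Lemma 2(iii), (5) and (6) give
$$\|b\|^2_{\bar P}\le\min\{2\kappa,\,8\kappa d/N\}\le8\kappa d_\epsilon/N.$$

Now let $\kappa<1$ and $Q=P_{N-1}$. We have $\mathbb E[Q\zeta_N]=0$ and $P-Q=-\frac1NPx_Nx_N^TQ$. By exchangeability,
$$\|b\|^2_{\bar P}=b^T\mathbb E[P\zeta_N]=-\mathbb E\big[(b^TPx_N)(x_N^TQ\zeta_N/N)\big].$$
Exchangeability also gives $\mathbb E(b^TPx_N)^2=\mathbb E[b^TP(P^{-1}-\epsilon I)Pb]\le\|b\|^2_{\bar P}$. For the other factor,
$$\mathbb E(x_N^TQ\zeta_N/N)^2\le\kappa\,\mathbb E[\zeta_N^TQ\zeta_N]/N\le\kappa\,\mathbb Eq_{N-1}.$$
Cauchy–Schwarz and (5) yield $\|b\|^2_{\bar P}\le\kappa\min\{\kappa,2d/N\}\le2\kappa d_\epsilon/N$. ∎

### A.4 Proof of Lemma 4

We shrink a small fraction of the scores so that all of them have small leverage. This device is a distributional version of the reweighting lemma of Cohen et al. [16]. The fixed point below is an M-estimator of scatter in the sense of [17]. Let $L=32+8\log\kappa$.

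*Step 1: reweighting.* For $\Sigma\succ0$, define $w_\Sigma(x)=\max\{1,Lx^T\Sigma^{-1}x/N\}^{-1/2}$. The map
$$\Sigma\mapsto\epsilon I+\mathbb E[w_\Sigma(x)^2xx^T]$$
is continuous and preserves the compact convex set $\{\epsilon I\preceq\Sigma\preceq(1+\epsilon)I\}$. By Brouwer's theorem it has a fixed point $\Sigma$.

Put $w=w_\Sigma(x)$ and $x'=wx$. Then $\|x'\|^2_{\Sigma^{-1}}\le N/L$, with equality whenever $w<1$. Also $\mathbb E\|x'\|^2_{\Sigma^{-1}}\le d$. Therefore
$$\mathbb P(w<1)\le dL/N.\tag{7}$$
Primes will denote quantities computed from $(x',y)$.

*Step 2: large sample leverages are rare.* Let $n=m+1\in[N/2,N]$, and put
$$z_i=\Sigma^{-1/2}x_i'/\sqrt N,\qquad T=\epsilon\Sigma^{-1}+\sum_{i\le n}z_iz_i^T .$$
Then $\|z_i\|^2\le1/L$, $\mathbb ET\succeq I/2$ and $\ell'_m=z_n^TT^{-1}z_n$.

We use Tropp's inequality [18, Lemma 3.4]: independent bounded random symmetric matrices $X_i$ satisfy
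$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).$$
Apply it to the summands of $-LT$, including the deterministic one. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\log\mathbb Ee^{-Lz_iz_i^T}\preceq-\frac L2\mathbb Ez_iz_i^T$. Thus
$$\mathbb E\operatorname{tr}e^{-LT}\le\operatorname{tr}e^{-L\,\mathbb ET/2}\le de^{-L/4}.$$
Let $\Pi$ be the spectral projection of $T$ onto its eigenvalues below $1/8$. It follows that $\mathbb E\operatorname{tr}\Pi\le de^{-L/8}$. Moreover,
$$z_i^TT^{-1}z_i\le\frac8L+z_i^T\Pi T^{-1}z_i,\qquad\sum_{i\le n}z_i^T\Pi T^{-1}z_i\le\operatorname{tr}\Pi .$$
As $8/L\le1/4$, at most $4\operatorname{tr}\Pi$ indices have $z_i^TT^{-1}z_i>1/2$. By exchangeability,
$$\mathbb P(\ell'_m>1/2)\le8de^{-L/8}/N=8e^{-4}d/(\kappa N).$$
We have $q'_m\le2\ell'_m$ when $\ell'_m\le1/2$, and $q_m'\le\kappa$ always. So (5) gives $\mathbb Eq'_m\le(4+8e^{-4})d/N$. Since $P\preceq P'$, inequality (6) for $(x',y)$ gives
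$$\mathbb E\|\hat g'-g'\|_P^2\le9d/N.\tag{8}$$

*Step 3: conclusion.* Decompose
$$b=\bar P^{-1}\mathbb E[P(\hat g-\hat g')]+\bar P^{-1}\mathbb E[P(\hat g'-g')]+(g'-g).$$
Apply Lemma 2, with $z=(1-w)y$ in part (ii). By (7), the first and third terms each have $F_\epsilon^{-1}$-norm at most $\sqrt{dL/N}$. By (8), the second has norm at most $3\sqrt{d/N}\le\sqrt{dL/N}$. Hence $\|b\|^2_{F_\epsilon^{-1}}\le9dL/N$. ∎

### A.5 Proof of Lemma 5

We first record a formula for one-dimensional designs. Let $W=\sum_{i<N}x_i^2$, and put
$$\tau=\mathbb E\frac1{\lambda+x_N^2+W},\qquad\tau_s=\mathbb E\frac1{\lambda+\phi_s^2+W},\qquad c_s=(1-\rho)\tau+\rho\tau_s .$$
Conditioning on sample $N$ in $\mathbb E[P\hat g]=\mathbb E[Py_Nx_N]$ turns (3) into
$$h=N\sum_sp_sy_s\phi_sc_s.\tag{9}$$
For two states with features $\phi_1=1$ and $\phi_2\in(0,1)$, we have $0<c_1<c_2\le1/\lambda$ and $c_2-c_1=\rho(\tau_2-\tau_1)$.

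Now let $p=\lambda/(24N)$, and take the triples $(p,1,1)$ and $(2p,\frac12,-c_1/c_2)$. This is well defined because the $c_s$ do not depend on the labels. By (9), $h=0$. Since $\mathbb EW\le\lambda/16$ and $\lambda\ge1$, Jensen's inequality gives
$$\tau_2-\tau_1\ge\tfrac34\,\mathbb E(\lambda+1+W)^{-2}\ge\frac1{12\lambda^2}.$$
Hence $g=p(c_2-c_1)/c_2\ge\rho/(288N)$. Finally, $F+\lambda/N\le2\lambda/N$, so $\Gamma\gtrsim\rho^2/(\lambda N)$. ∎

### A.6 Proof of Lemma 6

Let $p=L/N$. A state of probability $p$ is absent from $N$ or fewer samples with probability at least $(1-p)^N\ge e^{-2L}$.

*Case 1: $1-\rho\le e^{-3L}/8$.* Let $\delta=e^{-3L}$ and $\lambda=\delta^2$. Take two states of probability $p$, with features $1$ and $\delta$. In the notation of (9), $\tau_1\le1$ and $\tau\le2\tau_2$.

Given that state 1 is absent from the first $N-1$ samples, $W$ has mean at most $2L\delta^2$. For $L\ge3$, Jensen's inequality therefore gives
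$$\tau_2\ge\frac{e^{-2L}}{(2+2L)\delta^2}\ge\frac2\delta .$$
Consequently,
$$\frac{c_1}{c_2}\le\frac{2(1-\rho)\tau_2+\rho}{\rho\tau_2}\le4(1-\rho)+\frac\delta2\le\delta .$$
The labels $y_1=1$ and $y_2=-c_1/(\delta c_2)$ are thus admissible, and they give $h=0$. Moreover, $g=p(1-c_1/c_2)\ge p/2$ and $F+\lambda/N\le3p$. So $\Gamma\ge p/12$.

*Case 2: $1-\rho>e^{-3L}/8$.* We temporarily ignore the bound on the features. Let $\lambda=e^{-6L}$ and $\delta=e^{-20L}$. Take three states with probabilities and features
$$(p,\ e_1),\qquad(7p,\ e_2),\qquad\big(\delta p,\ (e_2-e_1)/\delta\big).$$
Rescaling the features by $\delta/\sqrt2$ at the end gives a design with $\lambda=e^{-46L}/2$.

The drift is a linear map from the labels $(y_1,y_2,y_3)$ to $\mathbb R^2$. Choose labels in its kernel with $\max_s|y_s|=1$, and put $z=7y_2$. Then
$$g/p=(y_1-y_3,\ z+y_3).$$

We next estimate $\tilde g=\bar P^{-1}\mathbb E[P\hat g]$. All constants in $O(\cdot)$ are absolute, and $L$ is large. Let $n_s$ be the number of samples in state $s$, and let $n_+=n_1+n_2+n_3$. If $n_3=0$, then
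$$P/N=\operatorname{diag}\Big(\frac1{\lambda+n_1},\frac1{\lambda+n_2}\Big),\qquad P\hat g=\Big(\frac{n_1y_1}{\lambda+n_1},\frac{n_2y_2}{\lambda+n_2}\Big).$$
In all cases $\|P/N\|\le1/\lambda$, and Lemma 2(ii) gives $\|P\hat g\|\le\sqrt{n_+/\lambda}\le n_+/\lambda$. Also $\mathbb P(n_3>0)\le\delta L$ and $\mathbb E[n_3n_+]\le\delta L(1+9L)$. With $\nu_s=\mathbb E[1/(\lambda+n_s)]$, it follows that
$$\bar P/N=\operatorname{diag}(\nu_1,\nu_2)+O(Le^{-14L}),$$
$$\mathbb E[P\hat g]=\big((1-\lambda\nu_1)y_1,\ (1-\lambda\nu_2)y_2\big)+O(L^2e^{-14L}).$$

We have $1/\lambda\ge\nu_1\ge e^{-2L}/\lambda=e^{4L}$. Jensen's inequality gives $\nu_2\ge1/(\lambda+7L)$. The binomial bounds $\mathbb E[1/(1+n_2)]\le1/(7L)$ and $\mathbb P(n_2=0)\le e^{-7L}$ give
$$\nu_2\le\frac2{7L}+e^{-L}\le\frac3{7L}.$$
The diagonal matrix above has an inverse of norm $O(L)$. Inverting its perturbation, we obtain
$$\tilde g/p=(0,\ tz)+O(e^{-4L}),\qquad t=\frac{1/\nu_2-\lambda}{7L}\in[\tfrac14,1].$$

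The equation $h=0$ reads $(1-\rho)g+\rho\tilde g=0$. Using $1-\rho>e^{-3L}/8$ in its first coordinate, we get
$$y_1=y_3+O(\rho e^{-L}),\qquad z=-\frac{1-\rho}{1-\rho+\rho t}\,y_3+O(\rho e^{-4L}).$$
Thus $|y_1|$ and $|y_2|$ are at most $|y_3|+O(e^{-L})$, which forces $|y_3|\ge1-O(e^{-L})$. If $L_0$ is large enough, then
$$|y_1+z|=\rho\,\Big|\frac{t\,y_3}{1-\rho+\rho t}+O(e^{-L})\Big|\ge\frac\rho5 .$$
The vector $v=e_1+e_2$ is orthogonal to the third feature. Hence
$$\Gamma\ge\frac{(v^Tg)^2}{v^TFv+2\lambda/N}\ge\frac{(p\rho/5)^2}{9p}=\frac{\rho^2L}{225N}.\qquad∎$$

### A.7 Proof of Lemma 7

Let $\lambda=1/R$ and take the triples
$$(1/N,\ e_1,\ 1),\qquad(R/N,\ e_1/R,\ y_2),\qquad(R/N,\ e_2/R,\ y_3).$$
The matrix $P$ is diagonal, so (9) applies to each coordinate separately. With $c_1,c_2$ computed in the first coordinate and $c_3$ in the second,
$$g=\tfrac1N(1+y_2,\ y_3),\qquad h=(c_1+y_2c_2,\ y_3c_3).$$
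Choose $y_2=-(c_1+c_2)/(2c_2)\in(-1,0)$. Then $h_1\ne0$ and
$$g_1h_1=-D/N,\qquad D=\frac{(c_2-c_1)^2}{4c_2}\le\frac R4 .$$

State 1 is absent from $N-1$ samples with probability at least $1/e$. Given this event, $W$ in the first coordinate has mean $1/R$. Jensen's inequality gives $\tau_2\ge R/(3e)\ge R/9$. Since $\tau_1\le1\le R/18$ and $c_2\le R$, we obtain $D\ge\rho^2R/1296$.

In the second coordinate, Jensen's inequality gives $R/3\le c_3\le R$. Choose $y_3=\sqrt{D/c_3}<1$. Then $g^Th=0$. Finally, $F_{22}+\lambda/N=2/(RN)$, so
$$\Gamma\ge\frac{y_3^2R}{2N}\ge\frac D{2N}\ge\frac{\rho^2R}{2592N}.\qquad∎$$

### A.8 Proof of Lemma 8

We first prove a trapping statement of the usual lock-in type (cf. [20]).

**Lemma 10.** *Suppose (A.2) and (A.3) hold on $\mathbb R^d$. Let $V:\mathbb R^d\to[0,\infty)$ be smooth with minimum zero, and let $v>0$. Suppose that $U=\{V\le v\}$ is compact and that $\nabla V^Th\le0$ on $U$. Then it holds stably that $\theta_n\in U$ for all $n$.*

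**Proof of Lemma 10.** Let $\Theta$ contain the unit neighborhood of $U$, and take $U_0=\{V<v/2\}$. For small $\sigma$, a step from $U$ has length at most one and is not projected. Apply Lemma 1 to a bounded Lipschitz field that equals $\nabla V$ on $U$. If $\theta_0\in U_0$ and $\theta_1,\dots,\theta_{n-1}\in U$, Taylor's formula gives
$$V(\theta_n)\le v/2+T_n+C\sigma^2.$$
By induction, the iterates stay in $U$ on the event $\sup_n|T_n|+C\sigma^2\le v/2$. By Markov's inequality, this event has probability tending to one as $\sigma\to0$. ∎

*The instance.* Rescale the design so that $\lambda=4/\kappa$, which means damping $4\epsilon$. Place $k$ copies on disjoint sets of coordinates. All Fisher matrices are then block diagonal. The combined design $(p_s,\phi_s,y_s)$ therefore has zero drift and gap $k\Gamma_0$. Denote its gradient and FIM by $g^\circ$ and $F^\circ$.

Give each of its states the function $\mu_s(\theta)=\frac12\sin(\phi_s^T\theta)$. Add a state $0$ with the remaining probability $p_0\ge1/2$, label $\epsilon$, and
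$$\mu_0(\theta)=\tfrac12\big(e^{-\|\theta\|^2/2}-1\big).$$
All these functions satisfy $|\mu_s|\le1/2$ and $\|\nabla\mu_s\|\le1/2$, and they have bounded second derivatives. By (4), conditions (A.2) and (A.3) hold.

At $\theta=0$ we have $(x,y)=a(\phi_s,y_s)/2$ in the design states, and $x=0$ in state $0$. The sign $a$ cancels in $xx^T$ and in $yx$. Halving features and labels while dividing the damping by four preserves $h$ and divides $\Gamma$ by four. So $h(0)=0$ and $\Gamma(0)=k\Gamma_0/4$.

*The return.* Since $|\sin t-t|\le t^2/2$,
$$\eta(\theta)-\eta(0)\ge\tfrac14\Big(\theta^Tg^\circ-\tfrac12\theta^T(F^\circ+4\epsilon I)\theta\Big).$$
The right side has maximum $k\Gamma_0/8$. We choose the ball in the definition of stability to contain its maximizer.

*Attraction.* Let $h^0$ be the drift obtained when $\mu_0$ is replaced by zero. The substitution $(\theta,a)\mapsto(-\theta,-a)$ then preserves the action probabilities and changes the signs of both $x$ and $y$. Hence $h^0$ is smooth and even, and so $h^0(\theta)=O(\|\theta\|^2)$.

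In state $0$, formula (4) gives $xx^T=O(\|\theta\|^2)$ and $yx=-\epsilon\theta/4+O(\|\theta\|^3)$. Let $\hat p_0$ be the fraction of gradient samples in state $0$. Then
$$h(\theta)=-\tfrac\epsilon4\,\mathbb E_{\theta=0}[\hat p_0P]\,\theta+O(\|\theta\|^2).$$
The matrix here is at least $p_0I/(1+\epsilon)$. Thus $\theta^Th(\theta)\le-c'\|\theta\|^2$ on a small ball, for some $c'>0$.

Lemma 10 with $V=\|\theta\|^2$ traps the iterates in this ball. On the trapping event, Lemma 1 gives
$$\|\theta_{n+1}\|^2\le\|\theta_n\|^2-2c'\alpha_n\|\theta_n\|^2+r_n,\tag{10}$$
where $\sum_nr_n$ converges w.p.1. The sequence $\|\theta_n\|^2+\sum_{j\ge n}r_j$ is nonincreasing and bounded below. Hence $\|\theta_n\|^2$ converges and $\sum_n\alpha_n\|\theta_n\|^2<\infty$. Since $\sum_n\alpha_n=\infty$, the limit is zero. ∎

### A.9 Proof of Lemma 9

*Step 1: normalizing the design.* Rescale so that $\lambda=4/\kappa$. Replace each triple by the two triples $(p_s(1\pm y_s)/2,\ \pm\phi_s,\ 1)$, omitting any of probability zero. This preserves the law of $xx^T$ and the conditional mean of $yx$ given $xx^T$. It therefore preserves $g$, $h$ and $\Gamma$.

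After an orthogonal change of coordinates, $g$ is a multiple of $e_1$ and $h$ is a positive multiple of $e_2$. All labels now equal one, so $\sum_sp_s\phi_{s,2}=g_2=0$.

*Step 2: a restoring force.* Add the triple $(\bar p,-te_1,1)$, and denote the new drift and gap by $h^t$ and $\Gamma^t$. The new state changes the sample FIM by $O(t^2)$. If $\hat p_0$ is its fraction of the gradient samples, then
$$h^t=h-t\,\mathbb E[\hat p_0P]\,e_1+O(t^2),$$
where the matrix is evaluated at $t=0$ and is positive definite. Hence there is $t_0\in(0,1/2]$ such that
$$h_2^t>0\ \text{ and }\ \Gamma^t>\Gamma_0/2\quad\text{for }|t|\le t_0,\qquad t\,h_1^t<0\quad\text{for }t_0/2\le|t|\le t_0.\tag{11}$$

The drift is the mean of a Lipschitz function of finitely many independent bounded pairs $(xx^T,yx)$. The gap is a Lipschitz function of the mean of one such pair. Both are therefore Lipschitz in the law of the pair, in the 1-Wasserstein distance. The inequalities (11) are strict and hold on compact sets of $t$, so they survive uniformly small perturbations of this law.

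*Step 3: a periodic profile.* Let $\Phi^0:\mathbb R/2\pi\mathbb Z\to\mathbb R^2$ equal $\phi_s$ on an arc of length $2\pi p_s/\bar p$, for each state $s$ of Step 1. Let $\Phi$ be its convolution with a narrow smooth probability kernel. Then $\|\Phi\|\le1$ and $\int\Phi_2=0$. So $\Phi_2=f'$ for a smooth periodic function $f$.

Choose the kernel so narrow that (11) still holds when the features of Step 1 are replaced by the value of $\Phi$ at a uniform point. This is possible because $\Phi\to\Phi^0$ in $L^1$. From now on $\Phi$ is fixed.

*Step 4: the instance.* Fix two smooth cutoff functions:

- $\chi$ is supported in $[1/2,3/2]$, satisfies $0\le\chi(r)\le r$ for $r\ge0$, and equals $r$ near $r=1$;
- $\psi$ has compact support, satisfies $|\psi|\le2$ and $|\psi'|\le1$, and equals $u$ on $[-1,1]$.

Let $J$ be a large integer. For $j\le k$, write the $j$-th pair of coordinates in polar form $(r,\varphi)$, and put $u=J^2(r-1)$. Create states $(j,i)$, $1\le i\le J$, each with probability $\bar p/J$ and label one, and with
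$$\mu_{j,i}=\frac{\chi(r)}{2J}\,f\Big(J\varphi-\frac{2\pi i}J\Big)+\frac{\psi(u)}{2J^2}\,\Phi_1\Big(J\varphi-\frac{2\pi i}J\Big).$$
Create also a state $(j,0)$ with probability $\bar p$, label one, and
$$\mu_{j,0}=-\frac{t_0\,\psi(u)^2}{4J^2}.$$
These states have total probability $2k\bar p\le1$. Any remainder goes to a state with $\mu\equiv0$.

For large $J$, these functions are smooth, are supported in $1/2\le r\le3/2$, and are uniformly $O(1/J)$. In the orthonormal radial and tangential frame,
$$\nabla\mu_{j,i}=\frac12\Big(\psi'(u)\,\Phi_1,\ \frac{\chi(r)}r\,\Phi_2\Big)+O(1/J),\qquad\nabla\mu_{j,0}=\frac12\big(-t_0\psi(u)\psi'(u),\ 0\big),\tag{12}$$
where $\Phi$ is evaluated at $J\varphi-2\pi i/J$. All scores thus have norm at most $1/2+O(1/J)$. For each sufficiently large $J$, conditions (A.2) and (A.3) hold.

*Step 5: the drift near the circle.* The Fisher matrices are block diagonal. The $j$-th block of the drift, and its contribution to the gap, depend only on the $j$-th pair of coordinates.

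On the annulus $|u|\le1$, the gradients (12) reduce to $\frac12\Phi(J\varphi-2\pi i/J)+O(1/J)$ and $-\frac12t_0u\,e_1$. The $J$ phases are equally spaced. By (4), the law of $(xx^T,yx)$ in this block and frame is therefore within Wasserstein distance $O(1/J)$ of the law from Step 3, with $t=t_0u$ and with features and labels halved. This holds uniformly on the annulus.

As in Lemma 8, the halving preserves the drift and divides the gap by four. Fix $J$ large enough. By (11), the following hold on each annulus $|u|\le1$:

- the tangential drift is bounded below by a positive constant;
- the block contributes at least $\Gamma_0/8$ to the gap;
- where $|u|\ge1/2$, the radial drift has the sign of $-u$.

*Step 6: trapping and winding.* Let $V_0(u)$ be smooth, even and nondecreasing in $|u|$, with value zero for $|u|\le1/2$ and one for $|u|\ge1$. Let $V$ be the sum of $V_0(u)$ over the $k$ blocks, plus the squared norm of any unused coordinates. The drift vanishes in the unused coordinates.

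The set $\{V\le1/2\}$ is compact, and on it every block lies in its annulus. Step 5 gives $\nabla V^Th\le0$ there. By Lemma 10, it holds stably that the iterates remain in this set, and hence that $\Gamma(\theta_n)\ge k\Gamma_0/8$ for all $n$.

On this event, the lifted angle of each block changes at step $n$ by $\alpha_n\nabla\varphi(\theta_n)^TH_n+O(\alpha_n^2)$. Apply Lemma 1 to a bounded Lipschitz field that equals $\nabla\varphi$ on the annulus. Since $\nabla\varphi^Th$ is bounded below there by a positive constant and $\sum_n\alpha_n=\infty$, the angle tends to $+\infty$ w.p.1 on the event. ∎

## Appendix B: Calculation in Example 1

By (4), $yx=x^2\,y_s(1-\mu_s^2)/(2\mu_s')$. In state 1 this gives $yx\le x^2$. In state 2 it gives $yx\le-3x^2/(4\delta)$, and there $x^2\ge\delta^2/9=\epsilon$. Hence $P\hat g\le1$ always.

With probability $2^{-N}$, all $N$ samples lie in state 2, and then $P\hat g\le-3/(8\delta)=-1/(8\sqrt\epsilon)$. Since $\rho=1$,
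$$h(\theta)\le1-2^{-N-3}/\sqrt\epsilon=:-c''<0\qquad\text{for all }\theta\in[-1,1].$$
The projection does not increase the distance to $-1$. Lemma 1 therefore gives
$$(\theta_{n+1}+1)^2\le(\theta_n+1)^2-2c''\alpha_n(\theta_n+1)+r_n,$$
where $\sum_nr_n$ converges w.p.1. The argument following (10) shows that $\theta_n\to-1$ w.p.1. ∎
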